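# An Impossibility Theorem for Self-Play with a Control Critic in Zero-Sum Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A control critic computes the optimal Q-values against the opponent's current strategy, and a slower actor follows them. Perolat, Piot and Pietquin showed that a fictitious play actor with such a critic solves zero-sum multistage games, and asked what happens when states can recur. We prove that the architecture then fails for a whole axiomatic class of actors. Suppose the critic is exact, small advantages produce slow updates, and any persistent advantage is adopted in bounded time, uniformly over states and games. Then there is a discounted zero-sum game of perfect information in which, from every suitably mixed and unbiased start, both players remain exploitable by a constant forever. The actor may have arbitrary memory and may differ between players. The game and its discount factor depend on the actor. Actors that follow only the sign of an advantage escape this theorem, so we treat the two classical ones separately. Fictitious play, including its on-line logit form at low temperature, cycles from an open set of strategies in a six-state game. Synchronous policy hill climbing cycles in a similar game.

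## 1 Introduction

Backgammon, pursuit games and most control problems with an adversary can return to a situation already seen. A natural way to learn such games is to let each player estimate her optimal Q-values against the opponent, as Q-learning would, and move her strategy slowly toward the actions they favor. We call the estimate a *control critic*. It needs no information on the opponent's actions or rewards, and it leads to a best response whenever the opponent stops learning.

Policy hill climbing [4] is built on this design, and so is one of the two algorithms of Perolat, Piot and Pietquin [17]. They proved convergence in zero-sum and cooperative multistage games, and the control critic was the faster of their two critics in experiments. Their proof is a backward induction, and they left stability in general Markov games open.

A counterexample for their actor alone would invite a search for a better actor. In zero-sum matrix games that search succeeds: gradient ascent cycles, but its optimistic variant converges. This paper asks whether a change of actor can make the control critic work.

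Our first contribution is a negative answer for every actor that is continuous and uniformly rational, started without bias from a mixed strategy (Theorem 1). These conditions concern only the path of strategies. They allow optimism, momentum, adaptive learning rates within fixed bounds, any fixed ratio between the players' speeds, and even knowledge of the game. In particular, no continuous memoryless actor converges from every start in all zero-sum Markov games (Corollary 1). This is a zero-sum counterpart, for this architecture, of the theorem of Hart and Mas-Colell [10].

Our second contribution covers fictitious play and hill climbing, which move at full speed on arbitrarily small advantages (Theorem 2). It answers the question of [17] negatively for their global best response process at low temperature.

Sec. 2 reviews related work and Sec. 3 fixes notation. Sec. 4 states the impossibility theorem and Sec. 5 builds its game. Sec. 6 treats fictitious play and hill climbing. The longer proofs are in the appendix.

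## 2 Related Work

**Impossibility Theorems:** The obstructions of [10], [15] and [19] apply to large classes of dynamics, but they use general-sum games. Hofbauer and Sandholm [12] construct a bad game for each evolutionary dynamic satisfying a few axioms, and we follow that order of quantifiers. Our games are zero-sum and have a pure equilibrium. The actors they defeat include the Smith and Brown–von Neumann–Nash dynamics, which converge in zero-sum matrix games [11].

**Cycling of Policy Iteration:** Condon [5] showed that repeatedly replacing strategies by exact best responses can cycle in simple stochastic games. This is the closest published result that we know. Related failures of particular algorithms appear in [20, 2]. These examples do not address gradual updates of the strategies.

**Convergent Methods:** Many decentralized algorithms for zero-sum Markov games update continuation values more slowly than strategies [13, 18, 21, 3, 8, 22]. Another approach separates the players' timescales by a game-dependent ratio [6]. The optimistic gradient actor, which converges with a slow critic in [21], satisfies our assumptions. Thus the choice of critic decides the outcome.

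**Circuits in Games:** Encoding logic in strategies is a standard technique [7, 9], and passing a token by handshakes comes from asynchronous circuits [16]. What we add is a way to obtain arbitrary couplings from a control critic in a zero-sum game, together with a circuit that works for all our actors.

## 3 Background

**Games:** All games are finite, two-player and zero-sum, with perfect information. Each state $s$ has an *owner*, who chooses action 0 or 1. An action specifies a payment between the players and probabilities for the next state. These probabilities sum to less than one, and with the remaining probability the game ends.

If all the sums are at most $\gamma$, dividing the probabilities by $\gamma$ gives a $\gamma$-discounted Markov game with the same values. Each game below therefore represents a discounted game for every $\gamma$ close enough to 1. We write $x_s$ for the probability of action 1.

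**Control Critic:** Let $V^i(s)$ be the value to player $i$ of a best response against the opponent's current stationary strategy. If $i$ owns $s$, let $Q(s,0)$ and $Q(s,1)$ be the corresponding optimal Q-values. The *gap* at $s$ is
$$\Delta_s=Q(s,1)-Q(s,0).$$
We take the critic to be exact, which is the usual idealization of a fast critic.

**Exploitability:** Player $i$ is *exploitable by* $e$ if, at some state, $V^{-i}$ exceeds the opponent's minimax value by at least $e$.

**Lazy States:** A state has *rate* $\ell\in(0,1]$ if the chosen action is executed only with probability $\ell$. Otherwise nothing is paid and the state repeats. This leaves every $V^i$ unchanged and multiplies the gap at that state by $\ell$.

## 4 Actors and the Impossibility Theorem

Fix $\zeta\in(0,1/2]$, a precision $\epsilon_0>0$, and positive functions $\delta(\cdot,\cdot)\le 1$ and $T(\cdot)$. We consider continuous paths $t\mapsto x(t)$ that satisfy the following at every state $s$.

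**A 1** (Continuity). *If $|\Delta_s(t)|\le\delta(H,\varepsilon)$ for all $t\ge0$, then $x_s$ varies by at most $\varepsilon$ on every interval of length $H$.*

**A 2** (Uniform rationality). *If $t\ge T(g)$ and an action is better by at least $g>0$ throughout $[t-T(g),t]$, then its probability at time $t$ is at least $1-\epsilon_0$.*

**A 3** (Unbiased mixed start). *Both actions have probability at least $\zeta$ at time 0. An action that has been strictly better throughout $[0,t]$ has probability at least $\zeta$ at time $t$.*

An actor is covered if its paths satisfy these conditions, with the same $\delta$ and $T$, in all games whose critic values lie in $[-1,1]$. Discrete iterates are interpolated linearly. The following actors qualify when all states are updated at each step:

- projected ascent, $x_{n+1}=\Pi_{[0,1]}(x_n+\alpha_n\Delta_n)$, with steps chosen in any way from a fixed compact subset of $(0,\infty)$;
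- optimistic ascent, $z_{n+1}=\Pi_{[0,1]}(z_n+\alpha\Delta_n)$ and $x_{n+1}=\Pi_{[0,1]}(z_{n+1}+\alpha\Delta_n)$, with $z_0=x_0$;
- projected ascent with geometrically decaying momentum, initialized at zero;
- exponential weights with a constant step and logits clipped to a sufficiently large fixed interval.

In each case the movement per step is at most a constant times $\sup|\Delta|$. A persistent advantage produces steady progress through a bounded interval, and a gap that never changes sign never moves the strategy the wrong way from its start.

**Theorem 1.** *For every $\zeta\in(0,1/2]$ there is $\epsilon_0>0$ with the following property. For all functions $\delta$ and $T$, there are a time $t_0$ and a zero-sum game of perfect information, with critic values in $[-1,1]$, such that along every path satisfying A 1–A 3, both players are exploitable by $3/4$ at every time $t\ge t_0$.*

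*Proof.* The game is built in Sec. 5, and the claim follows from Lemma 1(a) and Proposition 1. □

For memoryless actors, the assumptions follow from convergence in one-shot decisions.

**Corollary 1.** *Let $f^1,f^2:[0,1]\times[-1,1]^2\to\mathbb R$ be continuous, with $f^i(0,\cdot)\ge0\ge f^i(1,\cdot)$. Let each state owned by $i$ follow*
$$\dot x_s=f^i\big(x_s,Q(s,0),Q(s,1)\big).$$
*Then some solution in some zero-sum game fails to converge to equilibrium.*

*Proof.* Suppose all solutions converge in all one-shot decisions, where $Q=(Q_0,Q_1)$ is constant. If $Q_1>Q_0$, then $f^i$ has no zero with $x<1$, so it is positive there. Symmetrically, it is negative when $Q_1<Q_0$ and $x>0$. By continuity it vanishes when $Q_0=Q_1$.

Uniform continuity now gives A 1. Compactness of $\{x\le1-\epsilon_0,\ Q_1-Q_0\ge g\}$ and of its mirror image gives A 2. The signs give A 3 for every start with all coordinates in $[\zeta,1-\zeta]$. Theorem 1 applies. □

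## 5 Circuits in Zero-Sum Markov Games

A control critic credits a player with her best plan even while her actor does something else. We give each player a plan that would collect a tiny payment from the opponent many times over. Her critic values this plan highly. The opponent's critic sees that the plan is not being executed, and counts only the tiny payment. This disagreement amplifies signals. It disappears once the plan is learned, so we keep the activity moving around a long ring.

Set
$$\Lambda=\frac9\zeta,\quad q=\frac{\zeta}{64\Lambda^2},\quad a=\frac{\zeta q}{400},\quad b=\sqrt{1-a},\quad \tau=\frac1{4\Lambda},\quad \epsilon_0=\frac{a\tau}2 .$$

**Cells:** A cell $c$ has an owner, a threshold $h_c\ge1/4$, and weights $w_{cc'}$ on cells of the other player, with $h_c+\sum_{c'}|w_{cc'}|\le\Lambda$. Write $w^\pm=\max(\pm w,0)$. The cell consists of two states.

At the *gate*, the owner chooses between:

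- *refuse* (action 0): move to the gate of $c'$ with probability $qw^-_{cc'}$;
- *pay* (action 1): pay $a$ and move to the door with probability $b$.

At the *door*, the opponent chooses between:

- *release*: receive $qh_c$ and move to the gate of $c'$ with probability $qw^+_{cc'}$;
- *return*: move back to the gate with probability $b$.

Let $x_c$ be the probability of paying and $y_c$ that of releasing. The *signal* and the *drive* of the cell are
$$\phi_c=\frac{a x_c}{1-b^2x_c}\in[0,1],\qquad F_c=\sum_{c'}w_{cc'}\phi_{c'}-h_c .$$
The cell is *pushed up* if $F_c\ge1/16$ and *pushed down* if $F_c\le-1/16$.

We also use one *igniter*. It is a gate at which player 2 pays either 1 or nothing, after which the game ends. Its signal is its probability of paying, and cells of player 1 may put a weight on it.

Starting from a gate, a player who always refuses loses nothing. So the minimax value of every gate is 0. Let $u_c$ be the best response value of the owner's opponent at the gate of $c$.

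**Lemma 1.** *Let all rates be 1. For all strategies, the critic values and the gaps lie in $[-1,1]$, and every cell $c$ satisfies:*

*(a) $\phi_c\le u_c\le\phi_c+2\Lambda q$;*

*(b) if $c$ is pushed down, refusing is better by at least $a$;*

*(c) if $c$ is pushed up and $y_c\ge\zeta/2$, paying is better by at least $a$;*

*(d) if $x_c\le1-\zeta$, releasing is better by at least $a$.*

*Proof.* See Appendix A. □

**The Ring:** There are $K$ stages, indexed modulo $K$. Stage $j$ has cells $X_j,W_j$ of player 1 and cells $Y_j,D_j^1,D_j^2,D_j^3$ of player 2. Writing each cell's name for its signal, the drives are
$$\begin{aligned}
F(X_j)&=2Y_j+Y_{j-1}+D^1_j-3D^2_{j+1}-\tfrac32, &\qquad F(Y_j)&=X_j-\tfrac12,\\
F(W_j)&=2Y_j+Y_{j-1}+D^3_{j-1}-\tfrac32, & F(D^k_j)&=W_j-\tfrac k4 .
\end{aligned}$$
In addition, $X_0$ puts weight $4/\zeta$ on the igniter.

The pair $(X_j,Y_j)$ is *latch* $j$, and its two cells sustain each other. The cell $W_j$ is a slow timer read by three *detectors* $D_j^k$. As it rises, it sets latch $j$, then clears latch $j-1$, and finally starts the next timer.

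**Rates:** The parameters are chosen in the following order.

1. The gates of latches and detectors have rate 1. Put $T_1=T(a)$.
2. The igniter has rate $\ell_0=\delta(2T_1,\zeta/2)$. Put $T_0=\max\{3T_1,T(\ell_0)\}$.
3. The gates of timers have rate $\ell_2=\delta(T_0,a/8)$. Put $T_2=T(\ell_2a)$ and $E=T_0+7T_2+3T_1$.
4. All doors have rate $\ell_3=\delta(E,\zeta/4)$. Put $T_3=T(\ell_3a)$.
5. Take $K\ge5$ with $(K-3)T_0\ge T_1+T_2+T_3$.

**Proposition 1.** *Along every path satisfying A 1–A 3, at every time $t\ge T_0$, both cells of some latch have signal at least $1-\tau$.*

*Proof.* See Appendix B. □

A latch contains one cell of each player, so Theorem 1 follows.

**Remark 1.** The exploitable state moves with time, but it can be reached from a fixed initial state. Add a line of payment-free states from which player 2 can steer to the gate of any $X_j$ with probability at least $0.9$. The ring never enters these states, so the proof is unchanged. At the first of them, player 1 is exploitable by $1/2$ at all times $t\ge T_0$.

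## 6 Fictitious Play and Hill Climbing

Exact fictitious play and hill climbing violate A 1. Fix $c\in(0,1]$. We consider Lipschitz paths obeying one of the following rules for almost every $t$.

**Fictitious Play:** Let $d_x(s)$ be the long-run frequency of state $s$ when each episode starts at a uniformly drawn state, directly or through one dummy initial state. The rule is
$$\dot x_s=\nu_s(t)\,\big(\beta_s(t)-x_s\big),\qquad c\,d_{x(t)}(s)\le\nu_s(t)\le1. \tag{FP}$$
Here $\beta_s\in[0,1]$ is a best response up to a tolerance $\xi$: it satisfies $\beta_s\ge1-\xi$ if $\Delta_s\ge\xi$, and $\beta_s\le\xi$ if $\Delta_s\le-\xi$.

The global best response process of [17, Eq. (12)] has this form, with $\nu_s=d_x(s)$, once its logit temperature $\eta$ is small enough. Its critic replaces the maximum by a logit average, which differs from it by at most $\eta\ln2$. Every fixed point of that critic is therefore within $\eta\ln2/(1-\gamma)$ of $Q$.

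**Hill Climbing:** The rule is
$$|\dot x_s|\le1,\qquad \dot x_s\ge c\ \text{ if }\Delta_s>0,\ x_s<1,\qquad \dot x_s\le-c\ \text{ if }\Delta_s<0,\ x_s>0. \tag{HC}$$
This contains the synchronous continuous-time forms of PHC and WoLF-PHC [4] with an exact critic.

**Theorem 2.** *In each of the following cases there are a zero-sum game of perfect information and a nonempty open set of initial strategies from which, on every path, both players are exploitable by $3/4$ at all times:*

*(i) for (FP) with $\xi$ small enough, with six decision states;*

*(ii) for (HC), with $2m$ decision states, for any odd $m\ge\max(3,2/c)$.*

**The Game:** Let $m\ge3$ be odd, $\kappa=1/(4m^3)$, $\rho=(1+1/m)\kappa$, and $0<p\le\kappa$. The states are $j\in\mathbb Z_{2m}$, owned alternately by the two players.

- Under action 1, the owner pays 1 and play moves to $j-1$ with probability $1-\kappa$.
- Under action 0, nothing is paid. Play stays at $j$ with probability $1-p$, and moves to each of $j+1,j+3,\dots,j+m$ with probability $p\rho$.

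We use the discounted form with any $\gamma\ge1-p/4$. Every state has minimax value 0.

**Lemma 2.** *There are $\varepsilon\in(0,1/4]$ and $\mu>0$, depending only on $m$, with the following property. Call state $j$ low if $x_j\le\varepsilon p$ and high if $x_j\ge p/\varepsilon$. Then:*

*(S1) if $j-1$ is low, $\Delta_j\le-\mu$;*

*(S2) if $j-m$ is high, $\Delta_j\le-\mu$;*

*(S3) if $j-1$ is high and $j-m$ is low, $\Delta_j\ge\mu p$.*

*The owner of a high state is exploitable by $3/4$.*

*Proof.* See Appendix C. □

These rules make a block of high states travel around the circle. Appendix D proves Theorem 2 by showing that the front of the block always advances before its rear collapses.

## 7 Conclusion

With an exact control critic, every actor satisfying A 1–A 3 fails in some zero-sum Markov game, and so do fictitious play and hill climbing. The absence of recurring states in [17] is therefore essential to the convergence of their global best response process.

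The results have the following limits.

- They concern current strategies under an exact critic. Time averages and sampling noise are not analyzed.
- The discount factor depends on the actor and may be very close to 1.
- A 2 excludes actors that take arbitrarily long to revive an action. Unclipped exponential weights is one, although it already cycles in matrix games [14].
- Updates weighted by visit frequencies are treated only for fictitious play.
- The policy evaluation critic of [17] is not covered.

A natural next question is how fast an actor's reaction time must grow with $1/(1-\gamma)$ to avoid these failures.

## A Proof of Lemma 1

Let $v_c$ be the owner's best response value at the gate of $c$. At the igniter, $u=\phi$ and $v=0$. Fix a cell and drop its index. Put
$$P=q\sum w^+u_{c'}-qh,\quad N=q\sum w^-u_{c'},\quad R=qh+q\sum w^+v_{c'},\quad N'=q\sum w^-v_{c'} .$$
Here $P$ and $N$ are the owner's values after release and refusal, and $R$ and $N'$ are the opponent's. The Bellman equations are
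$$v=\max\big\{N,\ -a+b\,[\,yP+(1-y)bv\,]\big\}, \tag{1}$$
$$u=x\big(a+b\max\{R,bu\}\big)+(1-x)N'. \tag{2}$$

On the box where all $u\in[0,1]$ and all $v\in[0,\Lambda q]$, we have
$$|P|\le\Lambda q,\quad 0\le N\le\Lambda q,\quad q/4\le R\le\Lambda q\le b,\quad 0\le N'\le\Lambda^2q^2=\zeta q/64 .$$
Since $a+b^2=1$, the right-hand sides of (1) and (2) map this box into itself. They form a contraction, so their fixed point lies in the box. This gives the bounds on critic values and gaps.

**(a)** By (2), $u\ge x(a+b^2u)$, so $u\ge\phi$. If $bu\ge R$, then (2) gives
$$u=\phi+\frac{1-x}{1-b^2x}\,N'\le\phi+N'. \tag{3}$$
Otherwise $u\le a+\Lambda q$. In both cases $u\le\phi+2\Lambda q$.

**(b) and (c)** The gap $\Delta$ is the second entry of (1) minus the first, and $v=N+\Delta^+$. Substituting,
$$\Delta-(1-y)b^2\Delta^+=by(P-N)-e,$$
where
$$e=a+(1-b)\big(1+b(1-y)\big)N\in[a,2a].$$
Hence $\Delta$ has the sign of $by(P-N)-e$ and is at least as large in absolute value. By (a),
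$$|(P-N)/q-F|\le2\Lambda^2q\le1/32 .$$
If the cell is pushed down, then $P-N<0$ and $\Delta\le-a$. If it is pushed up and $y\ge\zeta/2$, then $by(P-N)\ge\zeta q/128\ge3a$, so $\Delta\ge a$.

**(d)** Let $x\le1-\zeta$, so that $\phi\le a/\zeta=q/400$. If $bu\ge R$, then (3) gives $u<q/4\le R$, a contradiction. So $R>bu$, and (2) gives $u\le(1-\zeta)(a+R)+N'$. The advantage of releasing is
$$R-bu\ge\zeta R-a-N'\ge\zeta q\Big(\frac14-\frac1{400}-\frac1{64}\Big)\ge a. \qquad\square$$

## B Proof of Proposition 1

Let $t^*\in(0,\infty]$ be the first time at which some cell is pushed up while its door has $y\le\zeta/2$. We analyze times before $t^*$, where Lemma 1(c) applies to every cell that is pushed up, and then show that $t^*=\infty$. If a hitting time below is not reached before $t^*$, the upper bound proved for it applies to $t^*$ instead.

**Terminology.** A cell is *on* if its signal is at least $1-\tau$, and *off* if it is at most $\tau$. Replacing such signals by 1 or 0 changes a drive by at most $\Lambda\tau=1/4$.

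Let $T_c=T_2$ for timers and $T_c=T_1$ for other cells. At time $t$, a cell is

- *held up* if $t\ge T_c$ and it is pushed up throughout $[t-T_c,t]$;
- *held down* if it is pushed down throughout $[\max(0,t-T_c),t]$.

We use three facts.

**Fact 1.** *A held cell has signal within $\tau/2$ of the corresponding value, 1 or 0.* If it is held up, Lemma 1(c) and A 2 give $1-\phi\le(1-x)/a\le\tau/2$. If it is held down, Lemma 1(b) with A 2 or A 3 gives $x\le1-\zeta$, so $\phi\le a/\zeta\le\tau/2$. The same bound holds for every cell at time 0.

**Fact 2 (persistence).** *Suppose some cells are held at time $s$. Suppose that during $[s,t]$, each is pushed in its direction whenever all of them are on or off accordingly. Then they remain held on $[s,t]$.* Indeed, the set of times up to which they are held is closed. From any such time, Fact 1 and continuity keep them on or off, and hence pushed, a little longer.

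**Fact 3.** *A timer's signal varies by at most $1/8$ in time $T_0\ge3T_1$.* This follows from A 1, because the timer's gap is at most $\ell_2$ in absolute value and $d\phi/dx\le1/a$.

We construct times $t_0<t_1<\cdots$ with the following property.

> **P(n):** At time $t_n$, latch $n$ is held up. All other latches are held down, and so are the timers and detectors of stages $n+1$ and $n+2$.

**Start.** Put $t_{-1}=0$ and $t_0=T_0$. On $[0,t_0]$, Fact 3 keeps every timer's signal below $3/16$, so all detectors are held down. By persistence, the latches and timers of all stages $j\ne0$ are held down.

By A 1, the igniter's signal is at least $\zeta/2$ on $[0,2T_1]$. Hence $X_0$ is pushed up on that interval, and is held up on $[T_1,2T_1]$. So latch 0 is held up at time $2T_1$, and it persists until $t_0$. This proves P(0). By A 2, the igniter is off at all times after $t_0$.

**Step $n$.** Assume P(n). Let $\sigma$ and $t_{n+1}$ be the first times after $t_n$ at which $W_{n+1}$ reaches $7/16$ and $11/16$, respectively. By Fact 3, $\sigma\ge t_n+T_0$.

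*The other stages stay quiet.* On $[t_n,t_{n+1}]$, the detector $D^3_{n+1}$ remains held down. Apply persistence to all latches other than $n$ and $n+1$, together with the timer and detectors of stage $n+2$:

- for $j\notin\{n,n+1,n+2\}$, the cell $X_j$ is pushed down because $Y_j$ and $Y_{j-1}$ are off;
- $X_{n+2}$ is pushed down because $Y_{n+2}$ and $D^1_{n+2}$ are off;
- $W_{n+2}$ is pushed down because $Y_{n+2}$ and $D^3_{n+1}$ are off;
- each remaining cell in this set is pushed down because its only input is off.

All these cells remain held down. It follows that $W_j$ is pushed down throughout the step for every $j\notin\{n,n+1\}$.

*The next timer starts.* On $[t_n,\sigma]$, the detector $D^2_{n+1}$ remains held down, so latch $n$ remains held up and pushes $W_n$ up. As long as $\sigma$ has not occurred, $W_n$ is on from time $t_n+T_2$, and $D^3_n$ is on from time $t_n+T_2+T_1$. From then on $W_{n+1}$ is pushed up. Therefore
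$$\sigma\le t_n+2T_2+T_1 .$$

*The next latch is set.* By Fact 3, $W_{n+1}\ge5/16$ on $[\sigma-3T_1,\sigma]$. So $D^1_{n+1}$ is on during $[\sigma-2T_1,\sigma]$. On that interval $Y_n$ is on and $D^2_{n+2}$ is off, so $X_{n+1}$ is pushed up. It is held up on $[\sigma-T_1,\sigma]$, and latch $n+1$ is held up at time $\sigma$.

This latch persists until $t_{n+1}$ and pushes $W_{n+1}$ up. Thus $t_{n+1}\le\sigma+T_2$, and
$$T_0\le t_{n+1}-t_n\le3T_2+T_1. \tag{4}$$

*The old latch is cleared.* By Fact 3, $W_{n+1}\ge9/16$ on $[t_{n+1}-3T_1,t_{n+1}]$. So $D^2_{n+1}$ is on, and $X_n$ is pushed down, during the last $2T_1$ of the step. Latch $n$ is therefore held down at $t_{n+1}$.

*The stages ahead are ready.* For $k\ge0$, call
$$I_k=[\,t_{k-1},\ t_{k+1}+T_2+T_1\,]$$
a *window* of stage $k \bmod K$. The start and the steps analyzed so far show that every cell is held down outside the windows of its stage. The previous window of stage $n+3$, if there is one, ends at $t_{n+4-K}+T_2+T_1$. By (4) and the choice of $K$, this is at most $t_{n+1}$. This completes P(n+1).

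**The doors stay open when needed.** By (4), each window has length at most $E$, and consecutive windows of a stage are at least $T_3$ apart. Outside its windows a cell has $x\le1-\zeta$, so by Lemma 1(d) releasing is better by at least $\ell_3a$. Hence $y\ge\zeta$ at the start of every window, by A 3 for the first window and by A 2 for later ones. By A 1, $y\ge3\zeta/4$ throughout the window.

Suppose $t^*<\infty$. The cell defining $t^*$ is pushed up at that time, so it is not pushed down just before. Those earlier times lie in one of its windows. By continuity $y(t^*)\ge3\zeta/4$, a contradiction.

So $t^*=\infty$, and $t_n\to\infty$ by (4). In step $n$, latch $n$ is on until $\sigma$ and latch $n+1$ is on afterwards. □

## C Proof of Lemma 2

Let $v_j$ and $u_j$ be the best response values at $j$ of its owner and of the opponent. Put
$$\theta_j=\frac{x_j}{x_j+p(1-x_j)} .$$
With sums over $k=1,3,\dots,m$, eliminating the self-loops gives
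$$A_j=-1+(1-\kappa)u_{j-1},\qquad B_j=\rho\sum_k u_{j+k},\qquad v_j=\max(A_j,B_j),$$
$$u_j=\theta_j\big(1+(1-\kappa)v_{j-1}\big)+(1-\theta_j)\,\rho\sum_k v_{j+k}.$$
Let $G_j=A_j-B_j$. Then $\Delta_j=G_j$ if $G_j\le0$, and $\Delta_j=pG_j$ otherwise.

Put $h=(m+1)\rho$. Since $(m+1)^3<4m^3$, we have $h<1/(m(m+1))$. The equations preserve the box $0\le v\le h$, $0\le u\le1+h$, so their solution lies in it. In particular $u_j\ge\theta_j$, and $\theta_j=0$ implies $u_j\le h^2/2$. Also,
$$B_{j-2}-B_j=\rho\,(u_{j-1}-u_{j-m}). \tag{5}$$

*Case $\theta_{j-1}=0$.* Then $G_j\le-1+h^2/2<0$.

*Case $\theta_{j-m}=1$.* For every $i$ we have $u_{i-1}\le1+v_{i-2}$, so $A_i\le v_{i-2}-\kappa$. Put $\chi=\rho(1+h)-\kappa>0$. Using $v_{i-2}=B_{i-2}+G_{i-2}^+$ and (5),
$$G_i\le G_{i-2}^++\chi-\rho\,u_{i-m}.$$
Among one player's $m$ states, one with the largest $v_i$ has $A_i<v_i$, hence $G_i^+=0$. Going around the circle from there gives $G^+\le(m-1)\chi$ at all her states. Therefore
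$$G_j\le m\chi-\rho=\kappa\big((m+1)h-1/m\big)<0 .$$

*Case $\theta_{j-1}=1$ and $\theta_{j-m}=0$.* Here
$$A_j=-\kappa+(1-\kappa)^2v_{j-2}\ge B_{j-2}-\kappa-2\kappa h .$$
By (5),
$$G_j\ge\rho(1-h^2/2)-\kappa-2\kappa h\ge\kappa(1/m-3h)>0 .$$

The functions $G_j$ are continuous on $[0,1]^{2m}$ and do not depend on $p$. By compactness, the three signs hold with a margin $\mu$ when the specified coordinates are within some $\varepsilon\le1/4$ of their stated values. A low state has $\theta_j\le x_j/p\le\varepsilon$. A high state has $1-\theta_j\le p/x_j\le\varepsilon$, and hence $u_j\ge3/4$. □

## D Proof of Theorem 2

Write $\lambda_j=x_j/p$. Say that state $j$ is *pushed down* if $\Delta_j\le-\mu$ and *pushed up* if $\Delta_j\ge\mu p$.

**Rates for (FP).** Take $m=3$. In the discounted form, each step ends the episode with probability at least $p/4$. So an episode has expected length at most $5/p$, including a possible dummy state. Its expected number of visits to $j$ is at least $1/(2m(x_j+p))$. Hence
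$$\nu_j\ge \frac{c'}{1+\lambda_j},\qquad c'=\frac c{10m}.$$
Choose
$$R_1=\frac4{c'\varepsilon^2},\quad R_2=1,\quad Z=\frac{2e^{R_1+1}}\varepsilon,\quad p\le\min\Big\{\kappa,\frac{c'}{2Z(1+Z)}\Big\},\quad \xi\le\min\Big\{\mu p,\frac{\varepsilon p}2\Big\}.$$
Then $Zp\le1/4$, and:

- $\dot\lambda_j\ge-\lambda_j$ always;
- $\dot\lambda_j\le-c'\varepsilon/4$ if $j$ is pushed down and $\lambda_j\ge\varepsilon$;
- $\dot\lambda_j\ge c'/(2p(1+Z))\ge Z$ if $j$ is pushed up and $\lambda_j\le Z$.

**Rates for (HC).** Take $p\le\min\{\kappa,c\varepsilon/30\}$ and $R_1=R_2=p/(c\varepsilon)\le1/30$.

Under either rule, a state that is pushed down becomes low and stays low. Starting from $\lambda\le1/\varepsilon$, this takes time at most $R_1$. A state that is pushed up becomes high within time $R_2$ and stays high.

**One move of the block.** Suppose that at time $s_0$, states $0,\dots,m-1$ are high and the others are low. As long as state 1 is high, Lemma 2 gives, in this order:

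1. State $m+1$ is pushed down, by (S2), and stays low.
2. States $m+2,\dots,2m-1$ are pushed down, by (S1), and stay low.
3. State 0 is pushed down, by (S1).
4. States $2,\dots,m-1$ are pushed up, by (S3), and stay high.

Let $s_1\ge s_0$ be the first time at which $\lambda_0\le1/\varepsilon$. Until then, state 1 is also pushed up, by (S3). If it starts strictly above the threshold for being high, it stays above that threshold until $s_1$, which is therefore finite.

Suppose state 1 remains high until $s_2=s_1+R_1+R_2$. Then state 0 is low from time $s_1+R_1$, after which state $m$ is pushed up. At time $s_2$, states $1,\dots,m$ are high and the others are low. The block has moved by one.

It remains to give a condition at $s_0$ that keeps state 1 high until $s_2$ and is reproduced at $s_2$ with indices shifted by one.

**Condition for (FP).** Require $\lambda_1(s_0)\ge Z$. Then $\lambda_1(s_1)\ge Z$, and $\lambda_1\ge Ze^{-R_1-1}=2/\varepsilon$ until $s_2$. State 2 is pushed up throughout $[s_0,s_2]$, which has length at least 1, so $\lambda_2(s_2)\ge Z$.

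**Condition for (HC).** Require
$$x_0(s_0)\ge\tfrac35,\qquad x_j(s_0)\ge\tfrac{m-1-j}m\quad(1\le j\le m-2).$$
Then $s_1-s_0\ge3/5-p/\varepsilon\ge1/2$. During this time each of the states $1,\dots,m-1$ gains at least $c/2\ge1/m$, or reaches 1. So $x_j(s_1)\ge(m-j)/m$ for these states. States $2,\dots,m-1$ keep these bounds until $s_2$. State 1 loses at most $R_1+R_2\le1/15$, so it stays at or above $2/3-1/15=3/5$.

In both cases the move repeats forever, and each move takes time at least $R_1+R_2$. Two adjacent states, one of each player, are high at all times. The strict versions of the initial inequalities define a nonempty open set. □
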